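\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Learn}{\mathsf{Lrn}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\ERM}{\mathsf{ERM}}
\newcommand{\SV}{\mathsf{SV}}
\newcommand{\OPT}{\mathsf{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Direct Proof of the Optimal Rate\\ Under Targeted Data Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
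\maketitle

\begin{abstract}
Suppose that an adversary sees the test point and then rewrites an $\eta$ fraction of the training set. Hanneke, Karbasi, Mahmoody, Mehalel and Moran proved that, for a non-trivial class of VC dimension $d$, the optimal error in the realizable setting is $\Theta(\min\{\eta d,1\})$, and that a deterministic learner attains it. Their upper bound has two layers: an optimal learner for clean data, taken from the theory of one-inclusion graphs, and a reduction that makes it robust.

We give a proof that needs neither layer. The learner predicts the more likely label of an arbitrary empirical risk minimizer run on a sparse random subsample. One counting argument shows that, in any realizable sample, only $O((k+1)d)$ examples can be attacked with $k$ replacements when held out. The only fact used about VC classes is the Sauer--Shelah lemma. A small change to the count gives the semi-agnostic bound $O(\OPT+\eta d)$ for the same learner. We also prove the matching lower bound with a single attack that does not depend on the learner.
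\end{abstract}

\section{Introduction}

A learner that collects its data from outside sources cannot assume that all of the data is genuine. Moreover, someone who plants false examples may care about just one prediction. A spammer, for instance, may tamper with the training set of a filter only to get one particular message through. Such an attack can succeed while the overall accuracy of the filter stays high, so the usual generalization bounds do not rule it out.

\textbf{Learning under instance-targeted poisoning.} In the formal model, a training sample of size $n$ and a test example are drawn independently from one distribution. An adversary looks at both and replaces at most $\eta n$ training examples. The learner receives the result and must label the test point. The main theorem of \citet{HKMMM22} determines the best error achievable in the realizable setting, up to a constant factor. The purpose of this paper is to give a simpler, self-contained proof of that theorem.

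\subsection{Our Results}

\textbf{Realizable setting.} For every class of VC dimension $d$ and every $n\ge 1/\eta$, we show that a deterministic learner has error at most $120\eta d$ (Theorem~\ref{thm:pos}). For every non-trivial class, we show that no learner can guarantee error below $\min\{\eta d/16,1/4\}$ (Theorem~\ref{thm:neg}).

The idea of the upper bound is as follows. The learner lets empirical risk minimizers (ERMs) vote, where a voter is trained on a subsample that keeps each example with probability $p\approx 1/(4\eta n)$. Fix $n+1$ examples, and let $R$ be the set of those that can be attacked when held out. Most subsamples contain no poison, so each member of $R$ is already misclassified by a quarter of the \emph{clean} voters. A typical clean voter therefore sees $p|R|$ random members of $R$ and still errs on a constant fraction of $R$. This is possible only if $p|R|=O(d)$.

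\textbf{Agnostic setting.} Adding a weight to the count shows that the same learner has error at most $23\,\OPT+184\eta d$ on every distribution (Theorem~\ref{thm:agn}). This recovers Theorem~4.1 of \citet{HKMMM22}, which they derive from a separate result of \citet{Long99}.

\subsection{Relation to Earlier Proofs}

\textbf{What is removed.} \citet{HKMMM22} cut the sample into about $7\eta n$ blocks, train a base learner on each block, and control the majority vote by Markov's inequality. This reduction is short, but it requires a base learner with expected error $O(d/m)$ on $m$ clean examples, and a general ERM misses that rate by a logarithmic factor. They use the theorem of \citet{HLW94}, whose proof bounds the edge density of one-inclusion graphs, turns the bound into an orientation of small out-degree, and then symmetrizes. A more recent optimal learner can be substituted, but one must still prove its optimality first and run the reduction afterwards.

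Our proof has no graphs, orientations or blocks, and it does not pass through any bound for clean data. The adversary is handled by one union bound. The optimal clean rate $O(d/n)$ comes out as the special case $\eta n<1$.

\textbf{What is borrowed and what is new.} The closest argument is due to \citet{HS26}, who study perturbations of the test point. They show that \emph{binomial bagging}, a majority of robust ERMs over subsets of the sample, makes $O(d)$ leave-one-out mistakes. Their proof combines double counting over the set of mistakes with the Sauer--Shelah lemma. Our learner is a sparse version of theirs, and the plan of applying that lemma to the leave-one-out mistakes also appears in their work.

Sparsity creates a new difficulty. If one counts the labelings of all of $R$, one obtains only $|R|=O((d/p)\log(1/p))$. The logarithm is harmless for constant $p$, but here it is of order $\log(\eta n)$ and grows with the sample. Our new step is an identity, Equation~\eqref{eq:delete}, which lets us count labelings of a \emph{$p$-random subset} of $R$ instead. It removes the logarithm, and with it the need for a second layer of voting.

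\subsection{Related Work}

\citet{GKM21} formalized learnability under instance-targeted poisoning and established it for $\eta=o(1)$, building on the partitioning defense of \citet{LF21}. The observation that a small random subsample usually avoids the poison is used by \citet{GKM21} and by \citet{JCG21}. \citet{CKMW25} showed that randomized learners have optimal excess error $\widetilde\Theta(\sqrt{\eta d})$ in the agnostic setting.

Bagging was introduced by \citet{Breiman96}, and \citet{Larsen23} proved that it is an optimal PAC learner. A majority of three ERMs is optimal as well \citep{AHLZ24,RZ26}. \citet{Montasser26} used a moment bound from the latter works in a leave-one-out analysis of bagging under test-time attacks.

The inequality that we derive from Equation~\eqref{eq:delete} is of the same kind as the $\eps$-net theorem \citep{HW87} with constant $\eps$. Its proof takes the place of the double sampling argument of \citet{VC71}, and is close in spirit to the random sampling technique of \citet{CS89}.

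\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Throughout, $\cH\subseteq\bits^{\cX}$ is a nonempty class of finite VC dimension $d$, and $[m]=\{1,\dots,m\}$. A \emph{sample} is a finite sequence of examples $(x,y)\in\cX\times\bits$, possibly with repetitions. It is \emph{realizable} if some $h\in\cH$ labels all of it correctly. We write $S_I$ for the subsequence of $S$ with positions in $I$, and $S_{-i}$ for $S$ with position $i$ deleted.

For a distribution $D$ over examples, let $L_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$ and $\OPT=\inf_{h\in\cH}L_D(h)$. We call $D$ \emph{realizable} if $\OPT=0$. In that case $S\sim D^m$ is almost surely realizable, since the probability that it is not is at most $mL_D(h)$ for every $h\in\cH$.

We fix any deterministic rule $\ERM$ that maps each sample, including the empty one, to a member of $\cH$ with the fewest mistakes on it. A \emph{$p$-random subset} of a finite set contains each element independently with probability $p$. As is customary, the events under consideration are assumed to be measurable.

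\textbf{Adversarial risk.} Let $B_\eta(S)$ be the set of samples that have the same size as $S$ and differ from it in at most $\eta|S|$ positions. Both the points and the labels may be changed.

\begin{definition}[$\eta$-adversarial risk]
For a learner $\Learn$, that is, a map from samples to functions $\cX\to\bits$, put
\[
\eps^{\Adv}_n(\Learn\mid D,\eta)=\Pr_{S\sim D^n,\ (x,y)\sim D}\bigl[\exists S'\in B_\eta(S):\ \Learn(S')(x)\neq y\bigr].
\]
\end{definition}

\textbf{Randomness.} Following \citet{HKMMM22}, a learner with private randomness is described by its probability $\Learn(S)(x)\in[0,1]$ of predicting $1$. Its adversarial risk is $\E\sup_{S'\in B_\eta(S)}|\Learn(S')(x)-y|$. The lower bound covers such learners. The upper bounds use a deterministic learner.

\textbf{Counting labelings.} We use the following weak form of the lemma of \citet{Sauer72} and \citet{Shelah72}, and include the standard induction for completeness.

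\begin{lemma}[Sauer--Shelah]\label{lem:sauer}
The class $\cH$ labels any sequence of $m$ points in at most $16^d(17/16)^m$ ways.
\end{lemma}

\begin{proof}
We bound the size of any $F\subseteq\bits^m$ that shatters no $d+1$ coordinates. If $m=0$ or $d=0$, then $|F|\le1$. Otherwise, let $F'$ and $F''$ consist of the vectors in $\bits^{m-1}$ with at least one extension in $F$ and with two extensions in $F$, respectively. Then $F'$ shatters no $d+1$ coordinates and $F''$ shatters no $d$ coordinates. By induction, $|F|=|F'|+|F''|\le(16^d+16^{d-1})(17/16)^{m-1}=16^d(17/16)^m$.
\end{proof}

\textbf{Explicit bounds.} The theorems of \citet{HKMMM22} are stated with unspecified universal constants. Their proofs give $42\eta d$ and $\min\{\eta d/32,1/100\}$ in the realizable setting. Our constants are chosen for easy checking; they are worse in the upper bound and better in the lower bound.

\section{Realizable Setting}

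The optimal rate is given by Theorems~\ref{thm:pos} and~\ref{thm:neg}. The first is attained by the learner \textsc{Subsample and Vote} ($\SV$) of Figure~\ref{fig:sv}.

\begin{theorem}[Realizable case -- positive result]\label{thm:pos}
Let $\cH$ have VC dimension $d$ and let $\eta\in(0,1)$. For every realizable $D$ and every $n\ge1$, the deterministic learner $\SV$ satisfies
\[
\eps^{\Adv}_n(\SV\mid D,\eta)\le 60d\cdot\frac{\lfloor\eta n\rfloor+1}{n+1}.
\]
In particular, its adversarial risk is at most $120\eta d$ whenever $n\ge1/\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:pos}. Note that $\SV$ tosses no coins: the probability in its definition is a finite weighted sum determined by $S$ and $x$.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}$\SV$: \textsc{Subsample and Vote}\end{center}
\textbf{Input:} A budget $\eta\in(0,1)$ and a sample $S$ of size $n$.\\
\textbf{Output:} A function $\SV(S)\colon\cX\to\bits$.
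\begin{enumerate}
\item Set $k=\lfloor\eta n\rfloor$ and $p=\frac{1}{4(k+1)}$.
\item Label $x$ by $1$ if $\Pr_I[\ERM(S_I)(x)=1]\ge1/2$, where $I$ is a $p$-random subset of $[n]$. Otherwise label $x$ by $0$.
\end{enumerate}
\end{tcolorbox}
\caption{$\SV$ -- a weighted majority of ERMs over all subsamples.}
\label{fig:sv}
\end{figure}

The lower bound must exclude classes in which a single example always reveals the target.

\begin{definition}[Non-trivial classes; \citealp{BEK02}]
A class is \emph{non-trivial} if two of its members agree at some point and disagree at another.
\end{definition}

\begin{theorem}[Realizable case -- impossibility result]\label{thm:neg}
Let $\cH$ be non-trivial with VC dimension $d$ and let $\eta\in(0,1)$. There is a finite family $\cD$ of realizable distributions such that, for every possibly randomized learner $\Learn$ and every $n\ge1$, some $D\in\cD$ satisfies
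\[
\eps^{\Adv}_n(\Learn\mid D,\eta)\ge\min\{\eta d/16,\ 1/4\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:neg}. The hard distributions are essentially those of \citet{HKMMM22}. Their argument compares the predictions on two poisoned samples, case by case. We simply erase the test point from the sample, after which its label is a fair coin.

\begin{remark}[Order of quantifiers]
The printed statement of Theorem~3.3 in \citet{HKMMM22} names the distribution before the learner. This cannot be meant literally: once a realizable $D$ is fixed, a learner can ignore its input and return a hypothesis of arbitrarily small loss. Their proof chooses $D$ from a finite family after the learner and $n$ are fixed, as in Theorem~\ref{thm:neg}.
\end{remark}

\section{Agnostic Setting}

The learner $\SV$ needs no modification when the distribution is not realizable.

\begin{theorem}[Agnostic case -- positive result]\label{thm:agn}
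Let $\cH$ have VC dimension $d$ and let $\eta\in(0,1)$. For every distribution $D$ and every $n\ge1/\eta$,
\[
\eps^{\Adv}_n(\SV\mid D,\eta)\le 23\,\OPT+184\eta d.
\]
\end{theorem}

The proof is in Appendix~\ref{app:agn}. The realizable results do not depend on it.

\section{Conclusion and Open Questions}

The optimal rate under targeted poisoning follows from one count over the set of vulnerable examples, without first constructing an optimal learner for clean data. We have not revisited the results of \citet{HKMMM22} on certification and proper learning, or their agnostic lower bound. The argument suggests two questions.

\begin{itemize}
\item \textbf{Using fewer voters.} Theorem~\ref{thm:pos}, like the original theorem, makes no claim about running time. Evaluating $\SV$ from its definition takes $2^n$ calls to $\ERM$, whereas partitioning uses only $O(\eta n)$ voters. Is there an equally short count for a small explicit family of subsamples?
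\item \textbf{Sharpening the constant.} Our analysis gives up every subsample that contains a poisoned example. How much can be gained by making use of these subsamples?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2024)]{AHLZ24}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024.

\bibitem[Breiman(1996)]{Breiman96}
L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24(2):123--140, 1996.

\bibitem[Bshouty et~al.(2002)]{BEK02}
N.~H. Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. \emph{Theoretical Computer Science}, 288(2):255--275, 2002.

\bibitem[Chornomaz et~al.(2025)]{CKMW25}
B.~Chornomaz, Y.~Koren, S.~Moran, and T.~Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv:2506.03075, 2025.

\bibitem[Clarkson and Shor(1989)]{CS89}
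K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4:387--421, 1989.

\bibitem[Gao et~al.(2021)]{GKM21}
J.~Gao, A.~Karbasi, and M.~Mahmoody. Learning and certification under instance-targeted poisoning. In \emph{UAI}, 2021. arXiv:2105.08709.

\bibitem[Hanneke et~al.(2022)]{HKMMM22}
S.~Hanneke, A.~Karbasi, M.~Mahmoody, I.~Mehalel, and S.~Moran. On optimal learning under targeted data poisoning. In \emph{NeurIPS}, 2022. arXiv:2210.02713.

\bibitem[Hanneke and Shaeiri(2026)]{HS26}
S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem[Haussler et~al.(1994)]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2):248--292, 1994.

\bibitem[Haussler and Welzl(1987)]{HW87}
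D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem[Jia et~al.(2021)]{JCG21}
J.~Jia, X.~Cao, and N.~Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. In \emph{AAAI}, 2021. arXiv:2008.04495.

\bibitem[Larsen(2023)]{Larsen23}
K.~G. Larsen. Bagging is an optimal PAC learner. In \emph{COLT}, 2023.

\bibitem[Levine and Feizi(2021)]{LF21}
A.~Levine and S.~Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. In \emph{ICLR}, 2021.

\bibitem[Long(1999)]{Long99}
P.~M. Long. The complexity of learning according to two models of a drifting environment. \emph{Machine Learning}, 37(3):337--354, 1999.

\bibitem[Montasser(2026)]{Montasser26}
O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem[Rawal and Zhivotovskiy(2026)]{RZ26}
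D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

\bibitem[Sauer(1972)]{Sauer72}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem[Shelah(1972)]{Shelah72}
S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific Journal of Mathematics}, 41(1):247--261, 1972.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:pos} (Realizable Case -- Positive Result)}\label{app:pos}

\begin{theorem*}[Restatement of Theorem~\ref{thm:pos}]
For every realizable $D$ and every $n\ge1$, we have $\eps^{\Adv}_n(\SV\mid D,\eta)\le 60d(k+1)/(n+1)$, where $k=\lfloor\eta n\rfloor$. This is at most $120\eta d$ when $n\ge1/\eta$.
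\end{theorem*}

\begin{proof}
For a sample $U=(x_1,y_1),\dots,(x_{n+1},y_{n+1})$, define the set of \emph{vulnerable} positions
\[
R=\bigl\{i\in[n+1]:\ \SV(S')(x_i)\ne y_i\text{ for some }S'\in B_\eta(U_{-i})\bigr\}.
\]
If $U\sim D^{n+1}$, then $\Pr[i\in R]$ equals the adversarial risk for every $i$. Hence
\begin{equation}\label{eq:loo}
\eps^{\Adv}_n(\SV\mid D,\eta)=\frac{\E|R|}{n+1},
\end{equation}
and it suffices to show that $|R|\le60d(k+1)$ for every realizable $U$.

Fix such a $U$. For $I\subseteq[n+1]$, let $h_I=\ERM(U_I)$ and
\[
E_I=\{i\in R:\ h_I(x_i)\ne y_i\}.
\]
Since $U$ is realizable, $E_I\cap I=\emptyset$. Let $\mu$ be the distribution of a $p$-random subset of $[n+1]$, where $p=\frac1{4(k+1)}$. Probabilities over $I$ or $J$ below refer to $\mu$.

\textbf{Step 1: clean voters often err on $R$.} Let $i\in R$, witnessed by $S'$, and index $S'$ by $[n+1]\setminus\{i\}$. The vote on $S'$ is wrong at $x_i$, so $\ERM(S'_{I\setminus\{i\}})(x_i)\ne y_i$ with probability at least $1/2$. The set $I$ contains $i$ or a replaced position with probability at most $(k+1)p=1/4$, and otherwise $S'_{I\setminus\{i\}}=U_I$. Thus, with probability at least $1/4$, we have $i\notin I$ and $h_I(x_i)\neq y_i$. Summing over $i\in R$ gives
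\begin{equation}\label{eq:many}
\E_I|E_I|\ge|R|/4.
\end{equation}

\textbf{Step 2: count by deleting the errors.} Fix $I$ and draw $J\sim\mu$. Since $E_I\cap I=\emptyset$, the event $J\setminus E_I=I$ says that $J$ contains $I$ and avoids everything outside $I\cup E_I$. Therefore
\begin{equation}\label{eq:delete}
\Pr_J[J\setminus E_I=I]=\mu(I)\,(1-p)^{-|E_I|}\ge\mu(I)\,e^{p|E_I|}.
\end{equation}
Now fix $J$ instead. A set $I$ with $I=J\setminus E_I$ is determined by $E_I\cap J$, and hence by the labels that $h_I$ gives to $(x_i)_{i\in J\cap R}$. By Lemma~\ref{lem:sauer}, there are at most $16^d(17/16)^{|J\cap R|}$ such sets $I$. Summing \eqref{eq:delete} over all $I$ thus yields
\begin{equation}\label{eq:few}
\E_I\,e^{p|E_I|}\le16^d\,\E_J(17/16)^{|J\cap R|}=16^d(1+p/16)^{|R|}\le16^d e^{p|R|/16}.
\end{equation}

By Jensen's inequality and \eqref{eq:many}, the left side of \eqref{eq:few} is at least $e^{p|R|/4}$. Taking logarithms, we get $p|R|\le\frac{16}{3}d\ln16\le15d$, that is, $|R|\le60d(k+1)$. Finally, $k+1\le2\eta n$ when $n\ge1/\eta$, which gives the bound $120\eta d$.
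\end{proof}

\section{Proof of Theorem~\ref{thm:neg} (Realizable Case -- Impossibility Result)}\label{app:neg}

\begin{theorem*}[Restatement of Theorem~\ref{thm:neg}]
For non-trivial $\cH$ and $\eta\in(0,1)$, there is a finite family $\cD$ of realizable distributions such that $\max_{D\in\cD}\eps^{\Adv}_n(\Learn\mid D,\eta)\ge\min\{\eta d/16,1/4\}$ for every possibly randomized $\Learn$ and every $n\ge1$.
\end{theorem*}

\begin{proof}
Let $s=\max\{1,d-1\}\ge d/2$. Choose distinct points $v_0,\dots,v_s$ and a label $b$ such that $\cH$ realizes the labeling $(b,\ell_1,\dots,\ell_s)$ of these points for every $\ell\in\bits^s$. A shattered set provides them if $d\ge2$, and non-triviality provides them otherwise. Put $a=\min\{\eta/2,1/s\}$. Let $D_\ell$ give mass $a$ to each $(v_j,\ell_j)$ with $j\in[s]$, and the remaining mass to $(v_0,b)$. Take $\cD=\{D_\ell:\ell\in\bits^s\}$.

Draw $\ell$ uniformly and then $S\sim D_\ell^n$. For each $j\in[s]$, the test point is $v_j$ with probability $a$, independently of $(\ell,S)$. In that case, let $S'$ be obtained by replacing every example at $v_j$ with $(v_0,b)$, and let $N$ be the number of replacements. Since $\E N\le\eta n/2$, Markov's inequality shows that $N\le\eta n$, and so $S'\in B_\eta(S)$, with probability at least $1/2$.

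The pair $(N,S')$ is determined by the unlabeled sample and the labels other than $\ell_j$, so it is independent of $\ell_j$. Every prediction in $[0,1]$ has expected distance $1/2$ from a fair bit. Hence
\[
\E\Bigl[1[N\le\eta n]\cdot|\Learn(S')(v_j)-\ell_j|\Bigr]=\tfrac12\Pr[N\le\eta n]\ge\tfrac14 .
\]
Summing over $j$, we obtain $\E_\ell\,\eps^{\Adv}_n(\Learn\mid D_\ell,\eta)\ge sa/4\ge\min\{\eta d/16,1/4\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:agn} (Agnostic Case -- Positive Result)}\label{app:agn}

\begin{theorem*}[Restatement of Theorem~\ref{thm:agn}]
For every $D$ and every $n\ge1/\eta$, we have $\eps^{\Adv}_n(\SV\mid D,\eta)\le23\,\OPT+184\eta d$.
\end{theorem*}

\begin{proof}
Fix $h\in\cH$ and any sample $U$ of size $n+1$, and let $M$ be the set of positions at which $h$ errs. Define $R$, $h_I$ and $\mu$ as in Appendix~\ref{app:pos}. We now split the errors of $h_I$ on $R$ into
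\[
E_I=\{i\in R\setminus I:\ h_I(x_i)\ne y_i\}
\quad\text{and}\quad
C_I=\{i\in R\cap I:\ h_I(x_i)\ne y_i\}.
\]
The proofs of \eqref{eq:loo}, \eqref{eq:many} and \eqref{eq:delete} apply without change. Also, $h_I$ makes no more mistakes on $U_I$ than $h$ does, so $\E_I|C_I|\le\E_I|I\cap M|=p|M|$.

For fixed $J$, a set $I$ with $I=J\setminus E_I$ has $C_I\subseteq J\cap R$. It is determined by $C_I$ together with the labels that $h_I$ gives to $(x_i)_{i\in J\cap R}$, because these determine $E_I\cap J$. Multiply \eqref{eq:delete} by $16^{-|C_I|}$, sum over $I$, and apply Lemma~\ref{lem:sauer}:
\begin{align*}
\E_I\bigl[e^{p|E_I|}16^{-|C_I|}\bigr]
&\le\E_J\Bigl[16^d(17/16)^{|J\cap R|}\sum_{C\subseteq J\cap R}16^{-|C|}\Bigr]\\
&=16^d\,\E_J(17/16)^{2|J\cap R|}\le16^d e^{33p|R|/256}.
\end{align*}
Jensen's inequality now gives $p|R|/4-p|M|\ln16\le d\ln16+33p|R|/256$. Since $\frac{256}{31}\ln16<23$, it follows that
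\[
|R|\le23\bigl(|M|+d/p\bigr)=23|M|+92d(k+1).
\]
For $U\sim D^{n+1}$ we have $\E|M|=(n+1)L_D(h)$. By \eqref{eq:loo} and $k+1\le2\eta n$, the adversarial risk is at most $23L_D(h)+184\eta d$. Taking the infimum over $h\in\cH$ completes the proof.
\end{proof}

\end{document}
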